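\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\T}{{\rm T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{{\rm e}}

\begin{document}

\title{A Short Proof of Practical Tracking Consensus for Random Multi-agent Systems with Intermittent Communications and Bounded Approximation Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of Azarbahram's tracking consensus theorem for strict-feedback multi-agent systems (MASs) with colored noise and intermittent communications. The controller and the setting are the original ones. The graph is undirected and connects every follower to a leader with bounded derivatives, the ON/OFF cycles have bounded length and obey a duty condition, and the neural approximation errors are assumed to stay bounded along the closed-loop solutions. One tent-shaped weight on the Lyapunov function replaces the recursion over cycles, the geometric series and the subsequent case analysis. The followers are then treated by an energy estimate that involves neither ideal neural weights nor their estimation errors. Global existence, noise-to-state practical stability in probability (NSpS-P) and an explicit ultimate bound on the mean tracking error follow without any external stability criterion. No uniform margin is needed in the duty condition.
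\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{gents} that follow a leader over a real network face random disturbances and links that are available only part of the time. When the disturbance is colored, each agent obeys an ordinary differential equation along every sample path. Lyapunov criteria for such random systems were developed in \cite{Wu15,WKS19}. Azarbahram \cite{Az24} treated both difficulties with a design in two layers. Linear virtual systems track the leader over the intermittent network \cite[Theorem 1]{Az24}, and an adaptive backstepping law makes each follower track its own virtual system. The main result \cite[Theorem 2]{Az24} combines the layers and gives practical tracking consensus.

Most of the proof in \cite{Az24} concerns the first layer. The Lyapunov inequality is solved in each mode, and the solutions are composed into a recursion over the cycles. The recursion is unrolled and bounded by a geometric series, and two more estimates cover the times inside ON and OFF intervals. The second layer is concluded by quoting a criterion from \cite{WKS19}. We know of no other proof of this theorem.

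General tools for alternating growth and decay are well established. Input-to-state stabilization by aperiodic intermittent control is studied in \cite{Liu21}. Zhou \cite{Zhou15} allows a Lyapunov rate of indefinite sign, provided that its integral is controlled over every time window. Another approach modifies the Lyapunov function so that it decays at all times \cite{MM09,ABT24}. Closest to our argument are \cite{YL15,MYL18}, where the function is multiplied by the exponential of a timer, which is a state of an auxiliary hybrid system. We borrow this idea. In the present problem the timer can be written down as the minimum of two linear functions, so neither a hybrid model nor a window estimate is required. We also use the classical device of adding the Lyapunov functions of a cascade with suitable weights, cf.\ \cite{ST95}.

The contribution is a simpler proof of both theorems of \cite{Az24} under the hypotheses used there, which include bounded approximation errors along the solutions (Assumption~\ref{A2}). \textbf{(\textit{i})} The virtual layer is reduced to one differential inequality with constant coefficients, valid in both modes. No sum over cycles occurs. The argument also covers schedules whose margins in the duty condition tend to zero, for which the bound in \cite{Az24} degenerates. \textbf{(\textit{ii})} The follower layer is reduced to an inequality of the same type by completing two squares. Assumption~\ref{A2} enters this estimate through a single constant, and no further condition is placed on the positive gains. The probabilistic conclusion is then Markov's inequality.

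Section II fixes the model and the elementary tools. Section III recalls the design and proves the two theorems. Section IV evaluates the bound of the first theorem on an example, and Section V concludes.

\section{Preliminaries and Problem Formulation}

The $N$ followers communicate over an undirected graph with weights $a_{i,j}=a_{j,i}\ge0$ and Laplacian $\mathcal L$. The leader weights $b_i\ge 0$ form the diagonal matrix $\mathcal B$. Every follower is connected to the leader through the graph, that is, $\mathcal L+\mathcal B>0$. The symbol $\|\cdot\|$ denotes the Euclidean or the induced norm, $\otimes$ the Kronecker product, and $1_N$ the vector of ones. The initial time is $0$, and initial states are deterministic. Differential relations are understood outside a locally finite set of instants.

Three standard facts are used. First, for $a>0$,
\begin{equation}\label{square}
2u^\T v\le a\|u\|^2+\|v\|^2/a .
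\end{equation}
Second, if $W$ is continuous and piecewise $C^1$, $h$ is continuous and $\dot W\le-\nu W+h$, then integrating the derivative of $\ee^{\nu t}W$ gives
\begin{equation}\label{factor}
W(t)\le \ee^{-\nu t}W(0)+\int_0^t \ee^{-\nu(t-s)}h(s)\,ds .
\end{equation}
Third, let a vector field be piecewise continuous in time and locally Lipschitz in the state, uniformly on bounded time intervals. Then each initial state has a unique maximal solution on some $[0,t^*)$, and this solution is unbounded if $t^*<\infty$ \cite[Appendix C]{So98}.

\textit{Random Dynamics:} A noise is a continuous adapted process $\xi$ with $\sup_t\E\|\xi(t)\|^2\le\xi^*$ for a constant $\xi^*>0$. Let $y$ be a signal of a system driven by $\xi$ and started in a set $\mathcal X_0$.

\begin{defn}[\cite{WKS19,Az24}]
The signal $y$ is NSpS-P on $\mathcal X_0$ if for each $l_0>0$ there are a class-$\mathcal{KL}$ function $r$ and a class-$\mathcal K$ function $d$ such that
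\[
\mathbb P\big(\|y(t)\|\le r(\|y(0)\|,t)+d(\varpi)\big)\ge1-l_0
\]
for all $t\ge0$ and all initial states in $\mathcal X_0$. Here $\varpi=l^{[a]}\xi^*+l^{[b]}$ with constants $l^{[a]}>0$ and $l^{[b]}\ge0$.
\end{defn}

The next lemma is the usual last step in criteria such as those of \cite{Wu15,WKS19}.

\begin{lem}\label{L1}
Suppose that, for all $t\ge0$,
\begin{equation}\label{env}
\|y(t)\|^2\le C\ee^{-\nu t}\|y(0)\|^2+Z(t),\qquad \E Z(t)\le\varpi,
\end{equation}
where $Z\ge0$, $\varpi$ has the above form, and $C,\nu,\varpi>0$ are the same for all initial states in $\mathcal X_0$. Then $y$, and every fixed invertible affine image of $y$, is NSpS-P on $\mathcal X_0$.
\end{lem}

\begin{proof}
By Markov's inequality, $Z(t)\le\varpi/l_0$ with probability at least $1-l_0$. Hence $r(s,t)=\sqrt C\,s\,\ee^{-\nu t/2}$ and $d(s)=\sqrt{s/l_0}$ serve for $y$. An invertible affine image $y'$ satisfies $\|y'\|^2\le C_1(\|y\|^2+1)$ and $\|y\|^2\le C_1(\|y'\|^2+1)$ for some $C_1$. It therefore obeys a bound of the form \eqref{env}, with $CC_1^2$ and $C_1(Z+CC_1+1)$ in place of $C$ and $Z$.
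\end{proof}

\subsubsection{Problem formulation}
Follower $i$ has the output $z_i=x_{i,1}$ and the dynamics
\begin{equation}\label{plant}
\dot x_{i,q}=x_{i,q+1}+f_{i,q}(\bar x_{i,q})+g_{i,q}^\T(\bar x_{i,q})\xi_i,
\quad 1\le q\le n .
\end{equation}
Here $\bar x_{i,q}=(x_{i,1},\dots,x_{i,q})$, and $x_{i,n+1}$ stands for the input $u_i$. The functions $f_{i,q}$ are smooth and unknown, and $\xi_i$ is an $\mathbb R^m$-valued noise with bound $\xi_i^*$. The functions $g_{i,q}$ are known and differentiable. As usual when uniqueness of solutions is asserted, we take this to mean $C^1$. The outputs should track a leader signal $z_r$.

\begin{assumption}\label{A1}
The signal $z_r$ is of class $C^n$, and its derivatives of orders $1,\dots,n$ are bounded in modulus by a constant $c_z>0$.
\end{assumption}

\subsubsection{Distributed Virtual Systems}
Each agent runs the system
\begin{equation}\label{virtual}
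\dot\eta_i=A\eta_i+BK\zeta_i,\qquad\eta_i\in\mathbb R^n .
\end{equation}
The matrix $A$ has ones on its superdiagonal and zeros elsewhere, and $B=[0,\dots,0,1]^\T$. The vector $\bar z_r=[z_r,\dots,z_r^{(n-1)}]^\T$ satisfies $\dot{\bar z}_r=A\bar z_r+Bz_r^{(n)}$. The errors $\varsigma_i=\eta_i-\bar z_r$ are stacked in the vector $\varsigma$.

\section{Design and Analysis}

The design in this section is that of \cite{Az24}. Fix instants $0=\tau^{[0]}<\tau^{[1]}<\cdots$ that tend to infinity. The cycle $[\tau^{[\kappa]},\tau^{[\kappa+1]})$ consists of an ON interval of length $\mathscr G^{[\kappa]}$ followed by an OFF interval of length $\mathscr C^{[\kappa]}$. Its total length $T^{[\kappa]}$ is at most a constant $T$. With $\chi=1$ in the ON mode and $\chi=0$ in the OFF mode, the protocol is
\begin{equation}\label{protocol}
\zeta_i=\chi\Big[\sum\nolimits_j a_{i,j}(\eta_j-\eta_i)+b_i(\bar z_r-\eta_i)\Big].
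\end{equation}
Let $c_0,c_1,c_2,c_3>0$ with $c_0\lambda_{\min}(\mathcal L+\mathcal B)\ge1$. The gain is $K=c_0B^\T P$, where $P>0$ satisfies
\begin{equation}\label{riccati}
\begin{aligned}
A^\T P+PA-2PBB^\T P&\le-c_1I,\\
A^\T P+PA&\le c_3P .
\end{aligned}
\end{equation}
With $\mu=c_zN/c_2$, the two rates of \cite{Az24} are
\[
\delta_\alpha=c_1/\|P\|-\mu,\qquad\delta_\beta=c_3+\mu .
\]

From \eqref{virtual} and \eqref{protocol},
\[
\dot\varsigma=\big[I_N\otimes A-\chi(\mathcal L+\mathcal B)\otimes BK\big]\varsigma-z_r^{(n)}1_N\otimes B .
\]
This linear system has a unique global solution. Let $\mathcal V_e=\varsigma^\T(I_N\otimes P)\varsigma$. Since $c_0(\mathcal L+\mathcal B)\ge I_N$ and $PBB^\T P\ge0$,
\begin{align*}
\dot{\mathcal V}_e\le{}&\varsigma^\T\big[I_N\otimes(A^\T P+PA-2\chi PBB^\T P)\big]\varsigma\\
&-2z_r^{(n)}\varsigma^\T(1_N\otimes PB).
\end{align*}
By \eqref{riccati}, the first term is at most $-(\delta_\alpha+\mu)\mathcal V_e$ in the ON mode and at most $(\delta_\beta-\mu)\mathcal V_e$ in the OFF mode. By \eqref{square} with $u=(I_N\otimes P^{1/2})\varsigma$ and $a=\mu/2$, the second term is at most $\frac\mu2\mathcal V_e+D$, where $D=2Nc_z^2B^\T PB/\mu$. Thus
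\begin{equation}\label{modes}
\dot{\mathcal V}_e\le-\frac\mu2\mathcal V_e+D+
\begin{cases}
-\delta_\alpha\mathcal V_e&\text{(ON)},\\
\phantom{-}\delta_\beta\mathcal V_e&\text{(OFF)}.
\end{cases}
\end{equation}
This is the computation of \cite{Az24} with one change. The leader term is absorbed at the rate $\mu/2$ instead of $\mu$, which leaves a decay term common to both modes. It now suffices to cancel the last term of \eqref{modes}.

\begin{thm}\label{T1}
Let Assumption~\ref{A1} hold, and consider \eqref{virtual} and \eqref{protocol} with the above schedule and gain. Suppose that
\begin{equation}\label{duty}
\delta_\beta\mathscr C^{[\kappa]}\le\delta_\alpha\mathscr G^{[\kappa]}\qquad\text{for all }\kappa .
\end{equation}
Then, for all $t\ge0$,
\begin{equation}\label{Ve}
\mathcal V_e(t)\le\ee^{-\mu t/2}\mathcal V_e(0)+\varepsilon^\star,
\qquad\varepsilon^\star=\frac{2D}{\mu}\ee^{\delta_\alpha T}.
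\end{equation}
In particular, for every $i$,
\[
\limsup_{t\to\infty}\|\eta_i-\bar z_r\|\le\varepsilon^{[e]}:=\sqrt{\varepsilon^\star/\lambda_{\min}(P)} .
\]
\end{thm}

\begin{proof}
Cycles have positive length, so \eqref{duty} forces $\delta_\alpha\ge0$. On the $\kappa$-th cycle define the tent
\[
\psi(t)=\min\big\{\delta_\alpha(t-\tau^{[\kappa]}),\ \delta_\beta(\tau^{[\kappa+1]}-t)\big\}.
\]
It vanishes at both ends of each cycle, so it is continuous on $[0,\infty)$. Clearly $0\le\psi\le\delta_\alpha T$ and $\dot\psi\le\delta_\alpha$. In the OFF mode the first entry is at least $\delta_\alpha\mathscr G^{[\kappa]}$ and the second is at most $\delta_\beta\mathscr C^{[\kappa]}$. By \eqref{duty}, $\dot\psi=-\delta_\beta$ there. Hence \eqref{modes} gives, in both modes,
\[
\frac{d}{dt}\big(\ee^{\psi}\mathcal V_e\big)\le-\frac\mu2\,\ee^{\psi}\mathcal V_e+D\ee^{\delta_\alpha T}.
\]
Now \eqref{Ve} follows from \eqref{factor}, because $\psi(0)=0$ and $\psi\ge0$.
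\end{proof}

\begin{rem}
The condition $\Lambda^{[\kappa]}:=(\delta_\alpha+\delta_\beta)\mathscr G^{[\kappa]}-\delta_\beta T^{[\kappa]}>0$ of \cite[Theorem 1]{Az24} is the strict form of \eqref{duty}. The tolerated OFF duration stated there is $(\delta_\alpha/\delta_\beta)\mathscr G^{[\kappa]}$. Theorem~\ref{T1} therefore contains that result and includes the endpoint. The bound in \cite{Az24} involves $1/(\ee^\Lambda-1)$, where $\Lambda$ is the least margin $\Lambda^{[\kappa]}$ met so far. It is uniform in time only if $\inf_\kappa\Lambda^{[\kappa]}>0$, whereas \eqref{Ve} does not depend on the margins.
\end{rem}

We turn to the followers. Put $\alpha_{i,0}=\eta_{i,1}$ and, for $q=1,\dots,n$,
\begin{equation}\label{control}
\begin{aligned}
e_{i,q}&=x_{i,q}-\alpha_{i,q-1},\\
\alpha_{i,q}&=-\Big(\mathcal K_{i,q}+\frac{\rho_{i,q}^2}{2}\|g_{i,q}\|^2\Big)e_{i,q}-\hat\theta_{i,q}^\T\varphi_{i,q},\\
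\dot{\hat\theta}_{i,q}&=\gamma_{i,q}\big(e_{i,q}\varphi_{i,q}-\sigma_{i,q}\hat\theta_{i,q}\big).
\end{aligned}
\end{equation}
The input is $u_i=\alpha_{i,n}$, and the constants $\mathcal K_{i,q},\rho_{i,q},\gamma_{i,q},\sigma_{i,q}$ are positive. Each $\varphi_{i,q}$ is a finite vector of Gaussian basis functions. Their arguments may be any $C^1$ functions of time and of the closed-loop state $(x,\eta,\hat\theta)$. The quantities to be approximated are $\bar f_{i,q}=f_{i,q}-\dot\alpha_{i,q-1}$. Let $\mathcal X_0$ be a set of closed-loop initial states.

\begin{assumption}\label{A2}
There are constant vectors $\theta_{i,q}$ and constants $\epsilon_{i,q}^*$ such that, almost surely,
\[
\bar f_{i,q}=\theta_{i,q}^\T\varphi_{i,q}+\epsilon_{i,q},\qquad|\epsilon_{i,q}|^2\le\epsilon_{i,q}^*
\]
along each solution started in $\mathcal X_0$, as long as it exists.
\end{assumption}

This representation is postulated in \cite{Az24} just before the control law. It is used there without restriction on the solutions, which is the case where $\mathcal X_0$ is the whole state space. Here $\mathcal X_0$ is arbitrary. Gaussian functions are bounded, so Assumption~\ref{A2} gives
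\begin{equation}\label{F}
|\bar f_{i,q}|\le F_i:=\max_p\Big(\|\theta_{i,p}\|\sup\|\varphi_{i,p}\|+\sqrt{\epsilon_{i,p}^*}\Big).
\end{equation}
This is the only consequence that we use. Let $e_i$ and $\tilde\theta_i$ collect the errors $e_{i,q}$ and $\theta_{i,q}-\hat\theta_{i,q}$, and set
\begin{align*}
\nu_i&=\min_q\min\{\mathcal K_{i,q}/2,\ \gamma_{i,q}\sigma_{i,q}\},\\
\varpi_i&=\sum_{q=1}^n\nu_i^{-2q}\big(F_i^2+\nu_i\xi_i^*/\rho_{i,q}^2\big).
\end{align*}

\begin{thm}\label{T2}
Consider \eqref{plant} with the controller \eqref{control}, under the hypotheses of Theorem~\ref{T1} and Assumption~\ref{A2}. From each initial state in $\mathcal X_0$, the closed loop almost surely has a unique solution on $[0,\infty)$. For every $i$, the error vectors $(e_i,\tilde\theta_i)$ and $(e_i,\tilde\theta_i,\varsigma)$ are NSpS-P on $\mathcal X_0$, and
\begin{equation}\label{final}
\limsup_{t\to\infty}\E|z_i-z_r|\le\sqrt{\varpi_i}+\varepsilon^{[e]} .
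\end{equation}
\end{thm}

\begin{proof}
Fix a noise path for which \eqref{F} holds. The closed-loop field and its state derivative are continuous in each mode, so there is a unique maximal solution on some $[0,t^*)$. Fix $i$ and omit this index. With $e_{n+1}=0$,
\[
\dot e_q=\alpha_q+e_{q+1}+\bar f_q+g_q^\T\xi,\qquad1\le q\le n .
\]
Let $V_q=e_q^2+\|\hat\theta_q\|^2/\gamma_q$ and $V_{n+1}=0$. The two terms $\pm2e_q\hat\theta_q^\T\varphi_q$ in $\dot V_q$ cancel, which leaves
\begin{align*}
\dot V_q={}&-\mathcal K_qe_q^2-2\sigma_q\|\hat\theta_q\|^2\\
&+\big[2e_q(e_{q+1}+\bar f_q)-\mathcal K_qe_q^2\big]\\
&+\big[2e_qg_q^\T\xi-\rho_q^2\|e_qg_q\|^2\big].
\end{align*}
By \eqref{square}, the brackets are at most $(e_{q+1}+\bar f_q)^2/\mathcal K_q$ and $\|\xi\|^2/\rho_q^2$. By \eqref{F} and the definition of $\nu$,
\[
\dot V_q\le-2\nu V_q+(V_{q+1}+F^2)/\nu+\|\xi\|^2/\rho_q^2 .
\]
Put $W=\sum_{q=1}^n\nu^{2-2q}V_q$. In the weighted sum of these inequalities, the terms containing $V_{q+1}$ add up to $\nu(W-V_1)\le\nu W$. Therefore
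\[
\dot W\le-\nu W+h,\qquad
h=\sum_{q=1}^n\nu^{2-2q}\Big(\frac{F^2}{\nu}+\frac{\|\xi\|^2}{\rho_q^2}\Big),
\]
and \eqref{factor} gives, on $[0,t^*)$,
\begin{equation}\label{W}
W(t)\le\ee^{-\nu t}W(0)+Z(t),
\end{equation}
where $Z(t)=\int_0^t\ee^{-\nu(t-s)}h(s)\,ds$. The process $Z$ is continuous on all of $[0,\infty)$. Since $\E h\le\nu\varpi$, Tonelli's theorem gives $\E Z(t)\le\varpi$. All three conclusions follow from \eqref{W}.

If $t^*<\infty$, then \eqref{W} bounds all $e_q$ and $\hat\theta_q$ on $[0,t^*)$, and $\eta$ is bounded there too. As the $\varphi_q$ are bounded and the $g_q$ are continuous, \eqref{control} bounds $x_1,\alpha_1,x_2,\dots,x_n$ in turn. This holds for every agent and contradicts $t^*<\infty$. The solution is thus global. It is adapted, since its value at time $t$ depends continuously on the noise path on $[0,t]$.

Next, $W$ is the squared norm of an invertible affine image of $(e_i,\tilde\theta_i)$, and $W+\mathcal V_e$ is related in the same way to $(e_i,\tilde\theta_i,\varsigma)$. Lemma~\ref{L1}, applied to \eqref{W} and to the sum of \eqref{W} and \eqref{Ve}, shows that both vectors are NSpS-P.

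Finally, $|z_i-z_r|\le\sqrt W+\|\eta_i-\bar z_r\|$ and $\E\sqrt W\le\sqrt{\E W}$. Hence \eqref{W} and Theorem~\ref{T1} give \eqref{final}.
\end{proof}

\begin{rem}
Theorem~\ref{T2} yields \cite[Theorem 2]{Az24}, with $\varepsilon_{i,v}$ any number larger than the right side of \eqref{final}. The limits written in \cite{Az24} are read as upper limits, which is what the estimates there control. The hypotheses of Theorem~\ref{T1} are not additional, since the original proof also invokes the bound on $\mathcal V_e$. That proof further needs gain inequalities such as $\mathcal K_{i,1}>\rho_{i,1}^2$, which the weights $\nu^{2-2q}$ make unnecessary.
\end{rem}

\begin{rem}
Assumption~\ref{A2} is a real restriction on the closed loop, because $\dot\alpha_{i,q-1}$ involves the gains and, for $q\ge2$, the noise. Neither \cite{Az24} nor this paper derives it from the model, and it cannot simply be dropped. Take $N=n=1$, $z_r\equiv0$, $\eta(0)=0$, $g=0$, $f(x)=x^2$, $\varphi=\ee^{-x^2}$, unit gains in \eqref{control}, $\hat\theta(0)=0$ and $x(0)=3$. Then $\eta\equiv0$ and $\dot{\hat\theta}=x\ee^{-x^2}-\hat\theta$, so $|\hat\theta|\le1$. Consequently $\dot x\ge x^2-x-1\ge x^2/2$ for $x\ge3$, and the solution escapes in finite time.
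\end{rem}

\section{Numerical Results}

The controller is unchanged, so we report no new simulation and only evaluate \eqref{Ve} for the example of \cite{Az24}. Its data are $N=4$, $n=2$, $c_z=1$, $\lambda_{\min}(\mathcal L+\mathcal B)\approx0.1981$ and $(c_0,c_1,c_2,c_3)=(6,20,10,3)$. The matrix reported there is a rounding of
\[
P=\begin{bmatrix}2p\sqrt{10}&\sqrt{10}\\ \sqrt{10}&p\end{bmatrix},\qquad p=\sqrt{10+\sqrt{10}} .
\]
It satisfies the first inequality in \eqref{riccati} with equality and the second strictly. One finds $\mu=0.4$, $\delta_\alpha\approx0.4529$ and $\delta_\beta=3.4$.

The ON intervals last at most $2$ seconds, so $T=2.27$ covers every such schedule obeying \eqref{duty}. Then $\varepsilon^\star=100\,p\,\ee^{\delta_\alpha T}<1.1\times10^3$. For the same data, the ultimate bound on $\mathcal V_e$ in \cite{Az24} is at least $c_2c_z\|P\|\ee^{2\delta_\beta T}/\delta_\alpha$, which exceeds $10^9$. Neither bound is claimed to be sharp.

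\section{Conclusion}

The tracking consensus theorem of \cite{Az24} has been reproved under its duty condition and its assumption of bounded approximation errors. A tent weight in time handles the communication outages, and a geometric weight along the integrator chain handles the backstepping couplings. Each layer then reduces to one scalar linear differential inequality. Verifying the approximation assumption for a given plant remains a separate problem.

\end{document}
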